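\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\halmos}{\hfill$\Box$\medskip}
\newcommand{\pf}[1]{\medskip\noindent\textsc{#1}}

\begin{document}
\begin{center}
{\Large\textbf{Limit laws for the distance from a Gaussian\\[1mm] convex hull to its limit shape}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.8cm}

\noindent\textbf{Abstract:} {\small
Let $W_n$ be the convex hull of $n$ independent paths of a bounded centered
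Gaussian process in $\R^d$, $d\ge2$. Davydov proved that $W_n/\sqrt{2\ln n}$ tends
to a deterministic shape and asked whether the Hausdorff distance to this shape
has a limit law.

Suppose that the coordinates are independent copies of a real process with maximal
variance $1$ and with covariance bounded away from $-1$. With no regularity
assumption, we show that the circumradius and the inradius of $W_n$ have
independent Gumbel limits, on two different scales. Their difference has a Gumbel
limit with normalizing constants that do not depend on the process. This
determines the fluctuations of the Hausdorff distance. For Brownian motion they
are Gumbel, of order $1/(\ln n\,\ln\ln n)$ if $d\le3$ and of order $1/\ln n$ if
$d\ge4$. For the same class we find the local limit of the support function.

For general processes no such theorem is possible. Every probability law on the
line is the limit law of the centered and scaled distance for some continuous
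planar Gaussian process, and for another such process no normalization gives a
nondegenerate limit.}
\medskip

\noindent\emph{Key-words:} Gaussian process, convex hull, Hausdorff distance,
Gumbel law, random covering.

\section{Introduction}

Let $X=\{X(t),\,t\in T\}$ be a separable bounded centered Gaussian process in
$\R^d$, and let $W_n$ be the closed convex hull of the paths of $n$ independent
copies of $X$. Davydov \cite{D} showed that there is a deterministic convex set
$W$ such that the Hausdorff distance
$$
\rho_n=\rho\Bigl(\frac{W_n}{\sqrt{2\ln n}},\,W\Bigr)
$$
tends to zero a.s. For continuous processes on a compact set he deduced from
\cite{G} that $\rho_n=o(1/\sqrt{\ln n})$. In particular, the home range of $n$
Brownian animals, studied in \cite{RMC}, becomes round. In Section 4 of \cite{D}
he asked whether $b_n\rho_n$ converges in law for suitable constants $b_n$, and he
raised the same question for the support function. The subsequent papers
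\cite{DP,D2} deal with the first order behavior of dependent or non-identically
distributed samples.

We answer these questions. Suppose first that $d\ge2$ and that the coordinates of
$X$ are independent copies of a bounded process with maximal variance $1$ and with
covariance bounded away from $-1$. Our main result (Theorem 1) is the joint limit
law of the radii $R_n$ and $r_n$ of the circumscribed and inscribed balls of $W_n$
centered at the origin. In the plane it gives, with $u=\sqrt{2\ln n}$,
\begin{equation}\label{plane}
P\bigl\{u(R_n-r_n)-\ln(\sqrt{2\pi}\,u\ln u)\le x\bigr\}\longrightarrow \exp\{-e^{-x}\}.
\end{equation}
Nothing in (\ref{plane}) depends on the process, which may be a single Gaussian
point, a Brownian motion or a discontinuous field. Theorem 1 also shows that,
without centering, $b_n\rho_n$ can have only constant limits in this class, and it
gives the limit laws after centering. Theorem 2 describes the support function
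under the same assumptions.

Some assumption of this kind is indispensable. By Theorem 3, \emph{every} law on
$\R$ is the limit law of the centered and scaled distance $\rho_n$ for some
continuous planar Gaussian process, and for general processes Davydov's question
has a negative answer.

The closest earlier results concern samples of points. Geffroy \cite{Ge} proved
that the hull of a standard Gaussian sample approaches a ball. The local limit of
its boundary is described in \cite{EG,HH,CY}, and local limits of maxima of
independent Gaussian processes are studied in \cite{KSH,K}. Limit laws for the
Hausdorff distance of uniform samples were found in \cite{BHB,CSY}. The inradius
of a sample of points is governed by the covering of a sphere by random caps, and
our law for $r_n$ has the form of Janson's covering theorem \cite{J}.

A path, however, covers a union of caps, whose law is not known. One cannot simply
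replace the path by its farthest point, because the law of $r_n$ is sensitive to
relative errors of order $1/\ln\ln n$ in the covered area. The classical method of
Pickands \cite{Pic,Pit} for exact tail asymptotics needs a local expansion of the
covariance, which we do not have. We use the following observation instead. The
point at which a path is extreme in a direction $e$ bounds its support function
from below in the neighbouring directions. By rotation invariance, the support
function and this bound have asymptotically the same tail, so the bound is
asymptotically exact. The argument works on both of the scales that we need.

\section{Fluctuations of $W_n$}
\subsection{Notation}

$u=\sqrt{2\ln n}$ and $m=d-1\ge1$.

\noindent
$\Sp$ is the unit sphere of $\R^d$ with the angular distance, $|B|$ is the area of
$B\subset\Sp$, and $\omega=|\Sp|$. The closed cap with center $e$ and radius $t$ is
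$D(e,t)$.

\noindent
$\kappa_m$ is the volume of the unit ball of $\R^m$, and $c_m=\kappa_m(8\pi)^{-m/2}$.

\noindent
$h_A(x)=\sup_{a\in A}\ip ax$, $x\in\R^d$, is the support function of $A$, and
$\|A\|=\sup_{a\in A}|a|$. For compact convex sets $\rho(A,B)=\max_\Sp|h_A-h_B|$.

\noindent
The limit shape is given by $h_W^2(\theta)=\sup_t\Var\ip{X(t)}\theta$, see \cite{D}.

\noindent
$R_n=\max_\Sp h_{W_n}$ and $r_n=\min_\Sp h_{W_n}$.

\noindent
$\Phi$ is the standard normal distribution function, and $G,G'$ are independent
variables with distribution function $\exp\{-e^{-x}\}$.

\noindent
$c,C$ are positive constants which may depend on $d$ and on the process.
\medskip

Theorems 1 and 2 are proved under the following condition.
\begin{itemize}
\item[\textbf{(I)}] The coordinates of $X$ are independent copies of a separable
bounded centered Gaussian process $Y$ such that
$$
\sup_t\Var Y(t)=1,\qquad \inf_{s,t}\Cov(Y(s),Y(t))>-1 .
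$$
\end{itemize}
Then the law of $X$ is invariant under rotations, and $W$ is the unit ball. Put
$\Psi(r)=P\{\sup_TY>r\}$ and define $q_n$ by $n\Psi(q_n)=1$. By Lemma 1 below this
is possible for large $n$, and $q_n=u+O(1)$. The process enters our results only
through $q_n$. Finally we put
$$
\alpha_n=\ln\bigl(\omega(2\pi)^{-m/2}u^m\bigr),\qquad
\lambda_n=\ln\bigl(\omega c_m(mu\ln u)^m\bigr),
$$
$$
a_n^+=u(q_n-u)+\alpha_n,\qquad a_n^-=u(u-q_n)+\ln\lambda_n .
$$
Note that $\alpha_n\sim\lambda_n\sim\frac m2\ln\ln n$.

\subsection{The two radii and the Hausdorff distance}

\begin{thm}
Assume \textup{(I)}.

1) We have
\begin{equation}\label{joint}
\Bigl(u(R_n-q_n)-\alpha_n,\;\;\lambda_n\bigl(u(q_n-r_n)-\ln\lambda_n\bigr)\Bigr)
\Longrightarrow(G,G').
\end{equation}
In particular, $u(R_n-r_n)-\alpha_n-\ln\lambda_n\Longrightarrow G$.

2) The ratio $u^2\rho_n/\max\{a_n^+,a_n^-\}$ tends to $1$ in probability. Along any
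subsequence,
\begin{align}
u^2\rho_n-a_n^+&\Longrightarrow G&&\text{if } a_n^+-a_n^-\to+\infty,\label{out}\\
\lambda_n(u^2\rho_n-a_n^-)&\Longrightarrow G&&\text{if } a_n^+-a_n^-\to-\infty,\label{in}\\
u^2\rho_n-a_n^-&\Longrightarrow\max\{G+a,0\}&&\text{if } a_n^+-a_n^-\to a\in\R.\notag
\end{align}
If $d\ge4$, then \textup{(\ref{out})} holds along the whole sequence.
\end{thm}

\begin{rem}
The restriction on the covariance in (I) cannot be dropped. If $Y(t)=t\xi$,
$t=\pm1$, with $\xi$ standard normal, then $R_n$ is the same as for a single point
while $\Psi$ is doubled. The first limit in (\ref{joint}) becomes $G-\ln2$.
\end{rem}

\begin{rem}
For $d\ge4$ a Gumbel limit requires less symmetry. Let $X$ be any bounded centered
Gaussian process such that $W$ is the unit ball and some $X(t_0)$ is standard
normal. Theorem 1, applied to the points $X_i(t_0)$, gives
$u(R_n-u)\ge(d-2)\ln u+O_P(1)$ and $u(u-r_n)\le\ln(u\ln u)+O_P(1)$. Hence
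$u\rho_n=R_n-u$ with probability tending to $1$. By Lemma 1 for $\sup_t|X(t)|$, it
follows that $u^2\rho_n-a_n\Rightarrow G$ for some constants $a_n$.
\end{rem}

\subsection{The support function}

For $e\in\Sp$ and $v\in e^\perp$ put $\theta_e(v)=(e+v)/|e+v|$.

\begin{thm}
Assume \textup{(I)}. In the topology of locally uniform convergence on $e^\perp$,
$$
u\bigl(h_{W_n}(\theta_e(v/u))-q_n\bigr)\Longrightarrow
\max_i\Bigl\{U_i+\ip v{N_i}-\frac{|v|^2}2\Bigr\}.
$$
Here $(U_i)$ is a Poisson process with intensity $e^{-t}dt$, marked with independent
standard Gaussian vectors $N_i\in e^\perp$. For finitely many distinct directions
$e$ the convergence is joint, and the limits are independent.
\end{thm}

\begin{rem}
The limit is the process of \cite{KSH} with quadratic variogram; the relevance of
that paper was anticipated in \cite{D}. At distinct points of $\Sp$ the values of
$u(h_{W_n}-q_n)$ become independent Gumbel variables. By convergence of types, no
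centering and no scalar normalization of $h_{W_n}$ can therefore give a
non-deterministic limit in the space of continuous functions on $\Sp$.
\end{rem}

\subsection{Processes without symmetry}

\begin{thm}
Let $d=2$ and $T=[0,1]$.

1) For every probability law $\nu$ on $\R$ there is a continuous centered Gaussian
process for which
$$
(\ln\ln u)\Bigl(u^2\rho_n-\frac34\ln u-\frac12\ln\frac\pi2\Bigr)\Longrightarrow\nu .
$$

2) There is a continuous centered Gaussian process, whose limit shape is the unit
disc, such that $b_n(\rho_n-a_n)$ has no nondegenerate limit law for any $b_n>0$
and $a_n\in\R$. The only possible limit in law of $b_n\rho_n$ is $0$.
\end{thm}

By embedding the plane in $\R^d$ one gets the same behavior of $\rho_n$ for every
$d\ge2$.

\subsection{Examples}

If $\Psi(r)\sim c\,r^{p-1}e^{-r^2/2}$, then $u(q_n-u)=(p-1)\ln u+\ln c+o(1)$ and
$$
a_n^+-a_n^-=(2p+d-3)\ln u-\ln\ln u+O(1).
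$$
So (\ref{out}) holds if $2p+d>3$, and (\ref{in}) holds otherwise.
\medskip

\noindent\textbf{Brownian motion.} On $T=[0,1]$ we have $\Psi=2(1-\Phi)$, so $p=0$ and
\begin{equation}\label{qBM}
u(u-q_n)=\ln u+\tfrac12\ln\tfrac\pi2+O(u^{-2}\ln^2u).
\end{equation}
Therefore
\begin{align*}
\lambda_n\Bigl(u^2\rho_n-\ln\bigl(\sqrt{\pi/2}\;u\lambda_n\bigr)\Bigr)&\Longrightarrow G,
&&d=2,3,\\
u^2\rho_n-\ln\bigl(2\omega(2\pi)^{-d/2}u^{d-2}\bigr)&\Longrightarrow G,&&d\ge4 .
\end{align*}
In the first case the distance is decided by the boundary point of $W_n$ nearest to
the origin, and in the second by the farthest one.
\medskip

\noindent\textbf{Fractional Brownian motion.} For Hurst index $H$ and $T=[0,1]$ the
tail has the above form with $p=\max\{1/H-2,0\}$, see \cite[Theorem D.3]{Pit}. Thus
(\ref{in}) holds for $d=2$, $H\ge2/5$ and for $d=3$, $H\ge1/2$. In all other cases
(\ref{out}) holds.
\medskip

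\noindent\textbf{Brownian bridge.} If $Y$ is twice the standard bridge, then
$\Psi(r)=e^{-r^2/2}$ and $q_n=u$. Hence $u^2\rho_n-\alpha_n\Rightarrow G$ for every $d\ge2$.

\section{Proofs}

We use the following classical facts on the supremum $S$ of a separable bounded
centered Gaussian process with maximal variance $s^2$, see \cite{E,L}. The function
$\Phi^{-1}(P\{S\le r\})$ is concave (Ehrhard's inequality). For $t\ge0$ we have the
concentration inequalities
$$
P\{S>\operatorname{med}S+t\}\le1-\Phi(t/s),\qquad Ee^{tS}\le e^{tES+s^2t^2/2}.
$$
We also use the fact that for finite random convex functions on $\R^m$, convergence
of finite-dimensional distributions implies locally uniform convergence in law.

Finally, let $0<r\le R$, $\|A\|\le R$ and $h_A(\theta)\le r$. If $\theta'$ is at
angle $\alpha$ from $\theta$, then
\begin{equation}\label{lip}
h_A(\theta')\le r+\alpha\sqrt{R^2-r^2}.
\end{equation}
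Indeed, $h_A(\theta')\le r\cos\alpha'+\sqrt{R^2-r^2}\sin\alpha'$ with
$\alpha'=\min\{\alpha,\arccos(r/R)\}$.
\bigskip

\textbf{Proving Theorems 1 and 2.} We need six lemmas. The first is a consequence of
Ehrhard's inequality, of a kind familiar from \cite{L}.

\begin{lem}
Let $\Psi$ be the tail of the supremum of any separable bounded centered Gaussian
process with maximal variance $1$. On some half-line $[r_0,\infty)$ the function
$\ln\Psi$ is locally absolutely continuous, and $-(\ln\Psi)'(r)=r+O(1)$ a.e. For
large $r$ and all $t,t'\ge0$,
\begin{equation}\label{global}
\Psi(r+t-t')\le\Psi(r)\exp\{-0.9\,rt+1.1\,rt'\}.
\end{equation}
\end{lem}

In particular, for $r=u+O(1)$ and $|t|\le1$,
\begin{equation}\label{local}
\Psi(r+t)=\Psi(r)\exp\{-t(u+O(1))\}.
\end{equation}

In Lemmas 2--6 we assume (I). Let $Z$ be the closed convex hull of one path. Fix
$e\in\Sp$ and put $S=h_Z(e)$, $U=u(S-q_n)$.

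\begin{lem}
One can define, jointly with $Z$, a variable $\sigma\in[0,1]$ and a standard
Gaussian vector $N\in e^\perp$, independent of $(S,\sigma)$, such that
$Se+\sigma N\in Z$ and, for all $C,\delta>0$,
$$
nP\{S>u-C,\;\sigma<1-\delta\}\to0 .
$$
\end{lem}

\begin{lem}
For large $r$ and all $\theta,\theta'\in\Sp$,
$$
P\{h_Z(\theta)>r,\;h_Z(\theta')>r\}\le C\Psi(r)\exp\{-cr^2|\theta-\theta'|^2\}.
$$
\end{lem}

\begin{lem}
For fixed $v\in e^\perp$ and $x\in\R$, the symmetric difference of the events
$$
\bigl\{u\bigl(h_Z(\theta_e(v/u))-q_n\bigr)>x\bigr\}\quad\text{and}\quad
\bigl\{U+\ip vN-|v|^2/2>x\bigr\}
$$
has probability $o(1/n)$.
\end{lem}

\begin{lem}
Uniformly in $|t|\le2\ln^2u$ we have $nP\{\|Z\|>q_n+t/u\}\sim e^{\alpha_n-t}$.
\end{lem}

The last lemma is the main step. Replace $n$ paths by a Poisson number of paths with
mean $n$, and let $h$ be the support function of their hull. Fix $x\in\R$ and define
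$\lambda,r,\eps,b$ by
$$
\lambda=\lambda_n+x,\qquad n\Psi(r)=\lambda,\qquad \eps=\frac1{u\lambda},\qquad
b=\frac{\ln^2u}u .
$$
With $\mu(e)=\min_{D(e,\eps)}h$, consider the events
\begin{align*}
\Ev_0(e)&=\{\mu(e)<r\},\\
\Ev_1(e)&=\Ev_0(e)\cap\{h\ge\mu(e)\text{ on }D(e,2\eps)\},\\
\Ev_2(e)&=\Ev_0(e)\cap\{h>\mu(e)\text{ on }D(e,b)\setminus D(e,\eps)\}.
\end{align*}
Their probabilities do not depend on $e$.

\begin{lem}
$P(\Ev_0)=O(e^{-\lambda})$ and $P(\Ev_1)\sim P(\Ev_2)\sim c_m\kappa_me^{-\lambda}$.
\end{lem}

\pf{Proof of Theorem 1, first part.} Fix also $x'\in\R$ and put
$R=q_n+(\alpha_n+x')/u$. By (\ref{local}), $u(q_n-r)=(1+O(1/u))\ln\lambda$, so
$\lambda_n(u(q_n-r)-\ln\lambda_n)\to x$. It therefore suffices to prove that
\begin{equation}\label{goal}
P\{R_n\le R,\;r_n\ge r\}\to\exp\{-e^{-x'}-e^{-x}\}.
\end{equation}
This event depends only on the paths with $\|Z\|\ge r$, and
$P\{\|Z\|\ge r\}=n^{-1+o(1)}$ by Lemma 5. The Poisson sample differs from the
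original one by at most $\sqrt n$ paths on average. So we may work with the Poisson
sample.

For a closed set $B\subset\Sp$ put $p(B)=P\{\min_Bh<r\}$. Let $\theta^*$ be a point of
minimum of $h$ on $B$, and let $B^+$ be the closed $\eps$-neighbourhood of $B$. The
area $s$ of a cap of radius $\eps$ satisfies $s\sim\kappa_m\eps^m$, and by the choice
of $\lambda_n$,
$$
c_m\eps^{-m}e^{-\lambda}\to e^{-x}/\omega .
$$
By Fubini's theorem,
$$
s\,p(B)=\int_{B^+}P\{h(\theta^*)<r,\;\theta^*\in D(e,\eps)\}\,de .
$$
The event under the integral is contained in $\Ev_0(e)$, so Lemma 6 gives
\begin{equation}\label{crude}
p(B)\le C|B^+| .
\end{equation}
Suppose that $B$ has diameter at most $b$, and put $B^-=\{e:D(e,2\eps)\subset B\}$.
For $e\in B^-$ the same event contains $\Ev_2(e)$ and is contained in $\Ev_1(e)$. Hence
\begin{equation}\label{fine}
p(B)=(1+o(1))\,e^{-x}|B^-|/\omega+O(|B^+\setminus B^-|),
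\end{equation}
uniformly in such sets $B$.

Put $\ell=(\ln u)/u$, so that $\eps\ll\ell\ll b$. Cut the boundary of $[-1,1]^d$ into
equal $m$-dimensional cubes with side of order $b$. Remove from each a margin of
width $C\ell$, and project radially onto $\Sp$. We obtain closed blocks $B_j$ of
diameter at most $b$ and area of order $b^m$, at mutual distances greater than
$\ell$. The $\eps$-neighbourhood of the rest of the sphere has area $O(\ell/b)$, so by
(\ref{crude}) the rest can be neglected. Since
$|B_j^+\setminus B_j^-|=O(\eps b^{m-1})$, relation (\ref{fine}) gives
$p(B_j)\sim e^{-x}|B_j|/\omega$ uniformly in $j$.

Call a path \emph{wide} if the set $\{\theta\in\Sp:h_Z(\theta)\ge r\}$ has diameter
greater than $\ell$. Fix a $u^{-2}$-net in $\Sp$. If a path is wide and $\|Z\|\le2u$,
then $h_Z>r-3/u$ at two points of the net at distance at least $\ell/2$. By Lemma 3
the mean number of wide paths is at most
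$$
nP\{\|Z\|>2u\}+Cu^{4m}\lambda e^{-c\ln^2u}=o(b^m).
$$
Deleting them changes each $p(B_j)$ by $o(b^m)$. After the deletion the events
$\{\min_{B_j}h<r\}$ depend on disjoint parts of the Poisson sample, and so they are
independent. Thus
\begin{equation}\label{cover}
P\{\min\nolimits_\Sp h\ge r\}=\prod_j(1-p(B_j))+o(1)\to\exp\{-e^{-x}\}.
\end{equation}

Now call a path \emph{long} if $\|Z\|>R$, and let $h'$ be the support function of the
hull of the other paths. It is independent of the long paths, whose mean number tends
to $e^{-x'}$ by Lemma 5. So the probability in (\ref{goal}) equals
$$
(\exp\{-e^{-x'}\}+o(1))\,P\{\min\nolimits_\Sp h'\ge r\}.
$$
The law of $h'$ is the law of $h$ conditioned on an event of probability bounded away
from zero. Hence (\ref{crude}) holds for $h'$ too. Suppose that
$\min h'<r\le\min h$ and that no path is wide. Then $h'<r$ at some point of the set
$\{h_Z\ge r\}$ of a long path. This set has diameter at most $\ell$ and is independent
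of $h'$. The probability of this is $O(\ell^m)$. So (\ref{cover}) holds for $h'$, and
(\ref{goal}) follows.

\pf{Proof of Theorem 1, second part.} Denote the left side of (\ref{joint}) by
$(G_n,G_n')$. As $W$ is the unit ball,
$$
u^2\rho_n=u\max\{R_n-u,\;u-r_n\}=\max\{a_n^++G_n,\;a_n^-+G_n'/\lambda_n\}.
$$
Together with $a_n^++a_n^-\to\infty$ this gives all the stated limits. Finally,
$\Psi\ge1-\Phi$ on $(0,\infty)$ implies $u(q_n-u)\ge-\ln u-C$. Therefore
$a_n^+-a_n^-\ge(d-3)\ln u-\ln\ln u-C$, which tends to $+\infty$ if $d\ge4$.
\halmos

\pf{Proof of Theorem 2.} By Lemma 1,
\begin{equation}\label{U}
nP\{U>t\}\to e^{-t},\qquad nP\{U>t\}\le e^{2|t|}.
\end{equation}
Since $U$ and $N$ are independent, Lemma 4 and dominated convergence give
$$
nP\bigcup_{j\le k}\bigl\{u\bigl(h_Z(\theta_e(v_j/u))-q_n\bigr)>x_j\bigr\}\to
E\max_{j\le k}e^{\ip{v_j}N-|v_j|^2/2-x_j}.
$$
This proves the convergence of finite-dimensional distributions. By Lemma 3, two such
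unions built at different directions $e$ intersect with probability $o(1/n)$, which
gives the independence. The function $u(h_{W_n}(e+v/u)-q_n)$ is convex in $v$, and it
differs from our process by $|v|^2/2+o_P(1)$, locally uniformly. So the convergence
is locally uniform.
\halmos

\textbf{Proofs of Lemmas 1--6.}

\pf{Proof of Lemma 1.} Put $g=\Phi^{-1}(1-\Psi)$. For large $r$ we have
$r-C\le g(r)\le r$, by concentration and because $\Psi\ge1-\Phi$. Thus $g(r)-r$ is
concave and bounded on a half-line. It is therefore nondecreasing, with derivative
$O(1/r)$. Hence
$$
-(\ln\Psi)'=\frac{g'\,\Phi'(g)}{1-\Phi(g)}=(1+O(1/r))(g+O(1/g))=r+O(1).
$$
Integration gives (\ref{global}) if $r+t-t'\ge r_0$. Otherwise $t'-t>r-r_0$, and the
right side of (\ref{global}) exceeds $1$ for large $r$.
\halmos

\pf{Proof of Lemma 2.} As in \cite{RMC}, we use the independence of $\ip Xe$ and the
component of $X$ in $e^\perp$. By separability we may take $T$ countable. Choose
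$t_k$, as a measurable function of the process $\ip Xe$, so that
$\ip{X(t_k)}e>S-1/k$. Let $\sigma_k^2$ be the value at $t_k$ of the function
$\Var Y(t)$. The component of $X(t_k)$ in $e^\perp$ can be written as $\sigma_kN_k$,
where $N_k$ is standard Gaussian and independent of $(S,\sigma_k)$.

The sequence $(Z,\sigma_k,N_k)$ is tight. Let $(Z,\sigma,N)$ be a limit in law of a
subsequence. The independence is preserved, and $Se+\sigma N\in Z$ since $Z$ is closed.
Moreover,
$$
P\{S>u-C,\;\sigma<1-\delta\}\le
P\Bigl\{\sup_{t:\,\Var Y(t)<(1-\delta)^2}Y(t)>u-C-1\Bigr\},
$$
and this is $o(1/n)$ by concentration.
\halmos

\pf{Proof of Lemma 3.} By rotation we may take
$\theta,\theta'=(\cos\alpha,\pm\sin\alpha,0,\dots,0)$ with $0\le\alpha\le\pi/2$. On our
event there are $s,t$ such that
$$
V(s,t):=\frac{Y_1(s)+Y_1(t)}2\cos\alpha+\frac{Y_2(s)-Y_2(t)}2\sin\alpha>r,
$$
where $Y_1,Y_2$ are the first two coordinates of $X$. We have $E\sup V\le ES$ and
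$$
\Var V(s,t)\le\tfrac12\bigl(1+\Cov(Y(s),Y(t))\cos2\alpha\bigr).
$$
If $\alpha>\pi/4$, then by (I) this is at most $1-c$ for all $s,t$. If
$\alpha\le\pi/4$, it is at most $3/4$ for the pairs with $E(Y(s)-Y(t))^2>1$. By
concentration, the pairs just described contribute at most $\Psi(r)e^{-cr^2}$.

It remains to treat $\alpha\le\pi/4$ and the pairs with $E(Y(s)-Y(t))^2\le1$. Let
$Q\ge0$ be the supremum of $(Y_2(s)-Y_2(t))/2$ over these pairs. It is independent of
$Y_1$, and $Ee^{zQ}\le e^{Cz+z^2/8}$ for $z\ge0$. If $V(s,t)>r$ for such a pair, then
$$
\sup Y_1>\frac r{\cos\alpha}-Q\tan\alpha\ge r+\frac{r\alpha^2}2-1.3\,\alpha Q .
$$
By (\ref{global}) the probability of this is at most
$$
\Psi(r)e^{-0.45(r\alpha)^2}Ee^{1.43\,r\alpha Q}\le\Psi(r)e^{Cr\alpha-0.19(r\alpha)^2},
$$
which proves the lemma.
\halmos

\pf{Proof of Lemma 4.} Both events have probability $(e^{-x}+o(1))/n$. For the first
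this follows from (\ref{U}) and rotation invariance. For the second it follows from
(\ref{U}) and $Ee^{\ip vN-|v|^2/2}=1$. Since $Se+\sigma N\in Z$ and $q_n\sim u$, the
first event occurs as soon as
$$
U+\sigma\ip vN>u\bigl((q_n+x/u)|e+v/u|-q_n\bigr)=x+|v|^2/2+o(1).
$$
So if $\delta K|v|<\eta$ and $n$ is large, both events contain
$$
\{U+\ip vN-|v|^2/2>x+\eta,\;|N|\le K,\;\sigma\ge1-\delta\}.
$$
By Lemma 2 the restriction on $\sigma$ costs $o(1/n)$. Hence $n$ times the probability
of the last event has a limit, and this limit tends to $e^{-x}$ as $K\to\infty$ and
$\eta\to0$.
\halmos

\pf{Proof of Lemma 5.} Lemma 1 applies to $\|Z\|=\sup_{t,\theta}\ip{X(t)}\theta$, so
it suffices to consider $t=0$. Let $A=\{\theta\in\Sp:h_Z(\theta)>q_n\}$. Then
$E|A|=\omega/n$.

Given $\|Z\|>q_n$, the variable $u(\|Z\|-q_n)$ converges in law to a standard
exponential variable $\xi$, and $A$ contains an open cap of radius
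$\arccos(q_n/\|Z\|)$. By Fatou's lemma
$$
\liminf E\bigl(u^m|A|\;\big|\;\|Z\|>q_n\bigr)\ge\kappa_mE(2\xi)^{m/2}=(2\pi)^{m/2}.
$$
This gives $nP\{\|Z\|>q_n\}\le(1+o(1))e^{\alpha_n}$.

For the opposite bound we use the harmonic mean formula (cf.\ \cite{A}):
$$
P\{\|Z\|>q_n\}=E\int_A\frac{d\theta}{|A|}
=\frac\omega n\,E\bigl(|A|^{-1}\;\big|\;S>q_n\bigr).
$$
Condition on $S>q_n$. By Lemma 3 the mean of $u^m|A\setminus D(e,K/u)|$ tends to $0$ as
$K\to\infty$, uniformly in large $n$. Inside $D(e,K/u)$ we use the coordinate $v$ and
integrate Lemma 4 over $v$. Up to a set whose mean volume tends to $0$, the set $A$
coincides there with $\{v:U+\ip vN>|v|^2/2\}$, a ball of squared radius $2U+|N|^2$.
Hence $u^m|A|\Rightarrow\kappa_m(2\xi+|N|^2)^{m/2}$. The variable $2\xi+|N|^2$ has the
$\chi^2$ law with $m+2$ degrees of freedom, so
$$
\kappa_m^{-1}E(2\xi+|N|^2)^{-m/2}=(2\pi)^{-m/2}.
$$
Fatou's lemma completes the proof.
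\halmos

\pf{Proof of Lemma 6.} As in \cite{Pic}, we condition on the behavior of $h$ at one
point. Give each path of the Poisson sample the marks $\sigma,N$ of Lemma 2, and put
$y=(r-S)/\eps$. By Lemma 1,
\begin{equation}\label{lin}
n\Psi(r-\eps z)=\lambda+z+o(1)\quad\text{locally uniformly in }z,
\end{equation}
and for large $n$ and all $t\ge0$,
\begin{equation}\label{dom}
n\Psi(r+\eps t)\ge\lambda-2t,\qquad n\Psi(r-\eps t)\le\lambda e^{2t/\lambda}.
\end{equation}
Note also that $r\eps^2=o(\eps)$. For $L>0$ let $\Omega_L=\{h(e)\le r+\eps L\}$. By
(\ref{lin}), $P(\Omega_L)\sim e^{L-\lambda}$. Given $\Omega_L$, the sample is the
Poisson process restricted to the paths with $y\ge-L$.

\emph{Step 1: reduction to $\Omega_L$.} Let $N$ be the mark of the path which attains
$h(e)$. It is independent of $h(e)$. On $\Ev_0\setminus\Omega_L$ we have
$h(e)\cos\eps-\eps|N|<r$, and hence
$$
r+\eps L<h(e)\le r+\eps(1+2|N|).
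$$
By (\ref{dom}), $P\{h(e)\le r+\eps t\}\le e^{2t-\lambda}$. Therefore
\begin{equation}\label{tailL}
P(\Ev_0\setminus\Omega_L)\le e^{-\lambda}E\bigl(e^{2+4|N|};\;1+2|N|>L\bigr).
\end{equation}
In particular $P(\Ev_0)=O(e^{-\lambda})$.

\emph{Step 2: the conditional limit.} For $v\in e^\perp$ put
$$
\zeta_n(v)=\frac{r-h(e+\eps v)}\eps,\qquad
\bar\zeta_n(v)=\min_i\{y_i-\sigma_i\ip v{N_i}\}.
$$
Both functions are concave, and $\zeta_n\le\bar\zeta_n$. By (\ref{lin}) and Lemma 2,
the intensity of the points $(y_i,\sigma_i,N_i)$ converges vaguely to the product of
Lebesgue measure, the unit mass at $1$ and the standard Gaussian measure. By
(\ref{dom}), $nP\{|y|\le t\}\le Ce^t$. As $N$ is independent of $y$, the intensities
converge weakly on every set $\{|y|\le K(1+|N|)\}$. So, given $\Omega_L$, the
finite-dimensional distributions of $\bar\zeta_n$ converge to those of
$$
\zeta(v)=\min_i\{y_i-\ip v{N_i}\},
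$$
where now $(y_i)$ is a Poisson process of unit rate on $[-L,\infty)$.

Fix $v$ and $z$. The same weak convergence gives
$$
nP\{y-\sigma\ip vN<z\}-nP\{y<z\}\to E\ip vN_+-E\ip vN_-=0 .
$$
Thus $nP\{y-\sigma\ip vN<z\}=\lambda+z+o(1)$. On the other hand, by rotation invariance
and (\ref{lin}),
$$
nP\{h_Z(e+\eps v)>r-\eps z\}=n\Psi\Bigl(\frac{r-\eps z}{|e+\eps v|}\Bigr)=\lambda+z+o(1).
$$
The second of these two events contains the first. So the mean number of paths in
their difference tends to zero, and
$$
P\{\zeta_n(v)<z\le\bar\zeta_n(v)\mid\Omega_L\}\to0 .
$$
It follows that, given $\Omega_L$, we have $\zeta_n\Rightarrow\zeta$ locally uniformly.
Since $r\eps^2=o(\eps)$, the functions $(r-h(\theta_e(\eps v)))/\eps$ have the same limit.

\emph{Step 3: the maximum of $\zeta$.} Almost surely $\zeta$ is locally a minimum of
finitely many affine functions in general position, and it tends to $-\infty$ at
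infinity. So it has a unique point of maximum $v^*$. Exactly $d$ of the affine functions
are active there, and the origin is interior to the simplex spanned by their vectors
$N_i$. Conversely, these properties characterize $v^*$.

Apply the multivariate Mecke formula \cite[Theorem 4.4]{LP} and substitute
$y_i=z+\ip v{N_i}$, $i\le d$. The Jacobian is $m!\vol\Delta$, where
$\Delta=\conv\{N_1,\dots,N_d\}$. We find that $(v^*,\zeta(v^*))$ has the density
$$
\frac1{d!}E\Bigl(m!\vol\Delta;\;0\in\Delta,\;\min_{i\le d}\ip v{N_i}\ge-L-z\Bigr)
\exp\bigl\{-E(L+z+\ip vN)_+\bigr\}.
$$
As $L\to\infty$, this density multiplied by $e^L$ increases to
$e^{-z}E(m!\vol\Delta;\,0\in\Delta)/d!$.

When $0\in\Delta$, we have $m!\vol\Delta=\sum_i|\det(N_j)_{j\ne i}|$. This sum is
unchanged when the signs of the $N_i$ are changed, and exactly two of the $2^d$ choices
of signs give $0\in\Delta$. Also $E|\det(N_1,\dots,N_m)|=m!\,\kappa_m(2\pi)^{-m/2}$.
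Hence the limit above is $c_me^{-z}$. For
$$
\pi_L=P\{|v^*|<1,\;\zeta(v^*)>0\}
$$
we obtain $e^L\pi_L\to c_m\kappa_m$.

If $|v^*|>1$, then by concavity the maximum of $\zeta$ over the ball of radius $2$ is
strictly larger than its maximum over the unit ball. By Step 2 and the uniqueness of
$v^*$, we conclude that $P(\Ev_1\mid\Omega_L)\to\pi_L$. The same holds for the event
obtained from $\Ev_2$ by replacing $b$ with $t\eps$, for any fixed $t\ge2$.

\emph{Step 4: there is no second minimum nearby.} We show that
\begin{equation}\label{iso}
\lim_{t\to\infty}\limsup_n
P\bigl\{h<r\text{ somewhere on }D(e,b)\setminus D(e,t\eps)\bigm|\Omega_L\bigr\}=0 .
\end{equation}
By Lemma 3 we can fix $v_0$ so that $nP\{S>r,\,h_Z(\theta)>r\}\le\lambda/10$ for
$\theta\notin D(e,v_0/u)$. For such $\theta$, the mean number of paths with $S\le r$ and
$h_Z(\theta)>r+1/u$ is at least $\lambda/4$, by (\ref{local}). Hence
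$$
P\{h(\theta)\le r+1/u\mid\Omega_L\}\le e^{-\lambda/4}\le u^{-m/4}.
$$
By Lemma 5, with conditional probability tending to $1$, all paths satisfy
$\|Z\|\le r+\ln^2u/u$. Take a net of mesh $1/(2u\ln u)$ in
$D(e,b)\setminus D(e,v_0/u)$, with $O(\ln^{3m}u)$ points. By (\ref{lip}), if $h<r$
somewhere in this region, then $h\le r+1/u$ at a point of the net. The conditional
probability of this tends to $0$.

It remains to consider the angles $\alpha\in[t\eps,v_0/u]$. If $K$ is large, then with
conditional probability close to $1$ the convex hull of $\{\sigma_iN_i:y_i\le K\}$
contains the centered ball of radius $2v_0$ in $e^\perp$. In that case, for $\theta$ at
angle $\alpha$ from $e$ and for large $n$,
$$
h(\theta)\ge(r-K\eps)\cos\alpha+2v_0\sin\alpha\ge r-K\eps+v_0\alpha .
$$
This is at least $r$ if $t\ge K/v_0$, and (\ref{iso}) is proved.

By Steps 3 and 4, $e^\lambda P(\Ev_i\cap\Omega_L)\to e^L\pi_L$ for $i=1,2$. It remains to
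let $L\to\infty$ and to use (\ref{tailL}).
\halmos

\textbf{Proving Theorem 3.} As in \cite{D2}, our processes take their values on
countably many lines. The distance $\rho_n$ is then expressed through a minimum of
maxima, and we arrange this expression to reproduce a prescribed monotone function of
one Gumbel variable. An analogous freedom for thresholds of monotone Boolean functions
was found by Ahlberg and Steif \cite{AS}.

Fix a large integer $w_0\ge10$. Let $g$ and $\gamma_w$, $w=w_0,w_0+1,\dots$, be
independent standard Gaussian vectors in $\R^2$ and in $\R^{w^6}$ respectively. Put
$\chi_w=|\gamma_w|/w^3$. Call a $C^2$ function $A$ on $[w_0,\infty)$ \emph{admissible} if
$$
1\le A(x)\le2\ln x,\qquad |xA'(x)|+|x^2A''(x)|\le A(x)/100 .
$$
Let $(1-\delta_w)x+k_w$ be the tangent line at $w$ to the function
$\varphi(x)=x+A(x)/x$. Direct differentiation gives
\begin{equation}\label{tangent}
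0.99\le\frac{w^2\delta_w}{A(w)}\le1.01,\qquad 0<k_w\le\frac{2.01A(w)}w,\qquad
0<\varphi''(x)\le\frac{6\ln x}{x^3}.
\end{equation}
For a unit vector $e\in\R^2$ put
$$
V(A,e)=\sup_w\bigl\{(1-\delta_w)|\ip ge|+k_w\chi_w\bigr\}.
$$
Take $n$ independent copies of the family $(g,(\gamma_w))$, and let $V_n(A,e)$ be the
largest of the corresponding values of $V(A,e)$. Put $M_n(e)=\max_{i\le n}|\ip{g_i}e|$.
From now on $q_n$ is defined by $2n(1-\Phi(q_n))=1$. Thus (\ref{qBM}) holds, and
$u(M_n(e)-q_n)\Rightarrow G$.

\begin{lem}
With probability tending to $1$, uniformly in admissible $A$ and in $e$,
$$
|M_n(e)-u|\le1,\qquad V_n(A,e)=M_n(e)+A(u)/u+O(u^{-2}\ln u).
$$
\end{lem}

\begin{lem}
Let $e_k$ be the unit vector with polar angle $k^{-9}$, and put
$$
\tau_{n,k}=u(M_n(e_k)-q_n)+\ln\bigl(\tfrac1{10}\ln u\bigr),\qquad t_n=(\ln u)^{-1/2}.
$$
With probability tending to $1$,
$$
-2t_n\le\inf_{k\ge1}\tau_{n,k}\le\min_{k\le u^{1/10}}\tau_{n,k}\le t_n .
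$$
\end{lem}

We first describe the processes. Take a sequence of unit vectors $\theta_j\in\R^2$, and
attach to each $j$ one or two pairs $(A,e)$. Consider all the centered Gaussian vectors
\begin{equation}\label{proc}
\bigl(\pm(1-\delta_w)\ip ge+w^{-3}\ip{\gamma_w}z\bigr)\theta_j,\qquad
z\in\R^{w^6},\;|z|\le k_w,
\end{equation}
where $(A,e)$ is attached to $j$. By (\ref{tangent}) the scalar factor has variance at
most $(1-\delta_w)^2+k_w^2/w^6\le1$, and this variance tends to $1$ as $w\to\infty$.

Index the vectors (\ref{proc}) by the triples $(\pm(1-\delta_w)e,\,z,\,\theta_j)$,
regarding $z$ as a point of the Hilbert sum of the spaces $\R^{w^6}$. Since
$k_w\le5\ln w/w$, the index set is relatively compact. Since $\sup_w\chi_w<\infty$ a.s.,
the paths are Lipschitz on it and extend to its closure. The closure is a continuous
image of the Cantor set. Pull the process back to the Cantor set and interpolate
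linearly in the gaps. We get a continuous centered Gaussian process on $[0,1]$, for which
\begin{equation}\label{supp}
h_{W_n}(\theta)=\sup_jV_{n,j}|\ip\theta{\theta_j}|,\qquad
h_W(\theta)=\sup_j|\ip\theta{\theta_j}| .
\end{equation}
Here $V_{n,j}$ is the maximum of $V_n(A,e)$ over the pairs attached to $j$.

\pf{Proof of Theorem 3, first part.} Choose a nondecreasing function $f:\R\to\R$ such
that $-f(G)$ has law $\nu$. Enumerate the rationals as $y_1,y_2,\dots$, put
$\beta(x)=\ln\ln x$, and define
\begin{align*}
A_l(x)&=\tfrac14\ln x+\tanh\frac{f(y_l)}{\beta(x)}-\beta(x)\tanh\frac{y_l}{\beta(x)},\\
B_l(x)&=\tfrac14\ln x+\tanh\frac{f(y_l)}{\beta(x)}+\ln\bigl(\tfrac1{10}\ln x\bigr).
\end{align*}
Uniformly in $l$, each of these functions is $\frac14\ln x+O(\ln\ln x)$. Each also
satisfies $|xA'|+|x^2A''|=O(1)$, because $z\tanh'z$ and $z^2\tanh''z$ are bounded. So
all of them are admissible if $w_0$ is large. Let $\theta_j$ have polar angle $1/j$. To
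$j=2^{l-1}(2k-1)$ attach the pairs $(A_l,e_1)$ and $(B_l,e_k)$.

Write $\beta=\beta(u)$, $G_n=u(M_n(e_1)-q_n)$ and
$a_n=\frac34\ln u+\frac12\ln\frac\pi2$. The estimates below hold with probability tending
to $1$. By Lemma 7 and (\ref{qBM}), uniformly in $j$,
\begin{equation}\label{Vj}
u(V_{n,j}-u)+a_n=\tanh\frac{f(y_l)}\beta+
\max\Bigl\{G_n-\beta\tanh\frac{y_l}\beta,\;\tau_{n,k}\Bigr\}+o(1/\beta).
\end{equation}
Take the infimum of (\ref{Vj}) over all $k$, or only over $k\le u^{1/10}$. Since
$\beta t_n\to0$, Lemma 8 shows that in both cases the result is $F_n(y_l)+o(1/\beta)$,
where
$$
F_n(y)=\tanh\frac{f(y)}\beta+\Bigl(G_n-\beta\tanh\frac y\beta\Bigr)_+ .
$$

Fix $\delta\in(0,1)$ and $K$, and suppose that $|G_n|\le K$. For $y<G_n-3$ we have
$F_n(y)\ge2-o(1)$. For $G_n-3\le y<G_n-\delta$ we have $F_n(y)\ge\delta-o(1)$. For
$y\ge G_n-\delta$ we have $\beta F_n(y)\ge f(G_n-\delta)-o(1)$. Thus
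\begin{equation}\label{lowF}
\inf_y\beta F_n(y)\ge f(G_n-\delta)-o(1).
\end{equation}
Also, some $y_l$ with $l\le l_0(K,\delta)$ lies in $[G_n+\delta,G_n+2\delta]$, and for it
\begin{equation}\label{upF}
\beta F_n(y_l)\le f(G_n+2\delta)+o(1).
\end{equation}

We now pass to $\rho_n$. By (\ref{supp}), $u\rho_n\le\sup_j|V_{n,j}-u|$. As
$\max_i|g_i|=u+O_P(1/u)$, Lemma 7 gives $u(V_{n,j}-u)\le\frac13\ln u$ for all $j$. So
(\ref{lowF}) implies
$$
\beta(u^2\rho_n-a_n)\le-f(G_n-\delta)+o(1).
$$
For $j\le2^{l_0}u^{1/10}$ and $j'\ne j$ we have
$|\ip{\theta_j}{\theta_{j'}}|\le1-cu^{-2/5}$, while all the $V_{n,j'}$ lie in $[u-2,u+2]$.
For these $j$ we therefore have $h_{W_n}(\theta_j)=V_{n,j}$ and $u\rho_n\ge u-V_{n,j}$. So
(\ref{upF}) implies
$$
\beta(u^2\rho_n-a_n)\ge-f(G_n+2\delta)-o(1).
$$
Now $G_n\Rightarrow G$, and $f$ is continuous outside a countable set. Letting
$K\to\infty$ and $\delta\to0$, we obtain $\beta(u^2\rho_n-a_n)\Rightarrow-f(G)$.

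\pf{Proof of Theorem 3, second part.} Let $(\theta_j)$ be dense in the circle. Attach to
every $j$ the same pair $(A,e)$ with $A(x)=\ln x+\sin\ln\ln x$, which is admissible for
large $w_0$. Then $W$ is the unit disc, and $W_n$ is the disc of radius $V_n(A,e)$. By
Lemma 7 and (\ref{qBM}),
$$
u^2\rho_n=\bigl|u(M_n(e)-q_n)-\tfrac12\ln\tfrac\pi2+\sin\ln\ln u\bigr|+o_P(1).
$$
Hence $|G+a|$ is a subsequential limit of $u^2\rho_n$ for all $a$ in an interval of length
$2$. The law of $|G+a|$ has support $[0,\infty)$ and tail equivalent to $e^{a-x}$. So
different values of $a$ give different types. By the convergence of types theorem,
$b_n(\rho_n-a_n)$ has no nondegenerate limit. Nor can $b_n\rho_n$ tend to a positive
constant, since $u^2\rho_n$ has nondegenerate subsequential limits.
\halmos

\textbf{Proofs of Lemmas 7--8.}

\pf{Proof of Lemma 7.} The first assertion follows from Theorem 1 for a single point.
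By Gaussian concentration,
$$
P\{|\chi_w-1|>(2u+w)/w^3\}\le2e^{-(2u+w-1)^2/2}.
$$
The sum over $w$ is $o(1/n)$. So with probability tending to $1$ the opposite inequality
holds for all $w$ in all $n$ copies.

Put $M=M_n(e)$. The maximum over the copies of the term with index $w$ differs from
$(1-\delta_w)M+k_w$ by at most $k_w(2u+w)/w^3$. If $w\le M/3$, then by (\ref{tangent})
this maximum is at most
$$
M+\frac{A(w)M}{w^2}\Bigl(-0.99+0.67+\frac{6.03}{w^2}\Bigr)\le M\le\varphi(M).
$$
If $w>M/3$, the error is $O(u^{-3}\ln u)$. The tangent lines lie below $\varphi$, and the
one with $w=\lfloor M\rfloor$ is within $O(u^{-3}\ln u)$ of $\varphi$ at $M$. Thus
$V_n(A,e)=\varphi(M)+O(u^{-3}\ln u)$. Finally, $A(M)/M=A(u)/u+O(u^{-2}\ln u)$.
\halmos

\pf{Proof of Lemma 8.} By (\ref{local}),
$$
P\{\tau_{n,k}\le\pm t_n\}=u^{-1/10}\exp\bigl\{\pm(\tfrac1{10}+o(1))\sqrt{\ln u}\bigr\}.
$$
With probability tending to $1$, all the $g_i$ lie in the centered disc of radius
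$u+(\ln u)/u$.

The set $\{e_k\}$ has a net of mesh $1/(u\ln^2u)$ with $O(u^{1/10}\ln u)$ points. By
(\ref{lip}), if $\tau_{n,k}\le-2t_n$ for some $k$, then $\tau_{n,k'}\le-t_n$ for a point
$e_{k'}$ of the net. The union bound gives the lower estimate.

For the upper estimate take $k\le u^{1/10}/\ln u$. Let $C_k$ be the set of points $z$ of
the above disc such that $u(|\ip z{e_k}|-q_n)+\ln(\frac1{10}\ln u)>t_n$. It lies within
angle $O(\sqrt{\ln u}/u)$ of $\pm e_k$. The vectors $e_k$ in question are at least
$(\ln u)^{10}/u$ apart, so the sets $C_k$ are disjoint. Hence the events that $C_k$
contains none of the $g_i$ are pairwise negatively correlated. The sum of their
probabilities is at least $e^{c\sqrt{\ln u}}$. By Chebyshev's inequality one of them
occurs with probability tending to $1$, and then $\tau_{n,k}\le t_n$.
\halmos

\section{Concluding remarks}

\hspace{11pt}1. For an invertible linear image of a process satisfying (I), the limit
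shape is an ellipsoid. Theorem 1 then gives the joint law of the smallest dilate of $W$
containing $W_n$ and the largest dilate contained in it. We have not treated the
Euclidean distance $\rho_n$ in this case. It would require a level $r$ that varies from
block to block.
\medskip

2. In Theorem 3 the paths are built from Gaussian vectors concentrated on lines. It
would be interesting to find a nondegeneracy condition which forces a Gumbel limit for
an arbitrary smooth limit shape. Rotation invariance enters our proof most seriously
through the fact that the tail of $h_Z(\theta)$ does not depend on $\theta$.
\medskip

3. The constants in (\ref{plane}) do not depend on the process, but the proof gives no
rate of convergence. Can a rate be expressed through the metric entropy of the set of
points at which the variance is nearly maximal?

\end{document}
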